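# Calibration-free efficient estimation in the Cox model when a monotone binary covariate is measured at sparse random time points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary exposure starts at zero, may switch to one, and is recorded only at a bounded number of visits before death or censoring. Nevo, Hamada, Ogino and Wang (2018) showed that their calibration estimators of the Cox coefficients are asymptotically normal around limits that need not be the true values. They asked when consistent estimation is possible. We keep their main model, with bounded regression covariates and independent visit times, and place no model or smoothness condition on the change time, the censoring or the visits. Under nondegeneracy conditions, chiefly that the visit times and the baseline hazard are not mutually singular, we construct a root-$n$ consistent estimator of the true coefficients with valid Wald intervals. Suppose also that the change time has full support, with conditional probability bounded below between successive visits and beyond the end of the study. The estimator is then semiparametrically efficient, provided that the exposure effect is nonzero or that visit times cover the whole follow-up. Under the same condition on the change time, singular designs, such as fixed schedules, admit no locally uniformly root-$n$ consistent estimator.

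*Keywords:* Proportional hazards; Interval censoring; Time-dependent covariate; Semiparametric efficiency; U-statistics.

## 1 Introduction

The partial likelihood of Cox (1972) requires the current covariate values of everyone at risk at each event time. In cohort studies, an exposure such as having started a medication is often learned only from occasional questionnaires. Its starting time is then interval-censored, and death ends the questionnaires. For a participant who dies after a negative answer, the exposure status at death is unknown.

Motivated by studies of aspirin use after colorectal cancer diagnosis, Nevo et al. (2018) fitted a calibration model for the starting time and inserted the fitted exposure probabilities into the partial likelihood. Their main result, for a spline calibration model with fixed knots, is asymptotic normality around a limit $\theta^\star$. As they explain, $\theta^\star$ may differ from the true parameter, because survival is itself informative about exposure. Their risk-set calibration reduces this bias without removing it. They left open whether, and under what assumptions, the exposure effect can be estimated consistently.

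Several other approaches are available. Goggins et al. (1999) used a Monte Carlo EM algorithm, and Ahn et al. (2018) proposed available-data, doubly robust-type and likelihood estimators. Gu et al. (2022) and Deng et al. (2026) proved efficiency of nonparametric maximum likelihood in related interval-censored models. They impose a proportional hazards structure on the intermediate event as well as on the final one. Among methods with no model for the covariate process, the kernel estimator of Cao et al. (2015) converges more slowly than $n^{-1/2}$. Li et al. (2016) and Sun et al. (2021) reach the root-$n$ rate, but they need the covariate to be recorded at event times. To our knowledge, efficient estimation in the present design with an unrestricted change-time distribution has not been treated.

This paper makes three contributions, all for independent visits and bounded regression covariates.

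1. Under nondegeneracy conditions, we give root-$n$ inference centered at the true parameter, with no calibration model and no smoothness (Theorem 1).
2. Under a positivity condition on the change time, the same estimator is efficient if the effect is nonzero or visit times cover the follow-up (Theorem 2). With a continuous baseline covariate, it stays optimal among locally uniformly regular estimators when censoring is known to be conditionally independent.
3. Under that positivity condition, our requirement on the visit times is necessary for locally uniform root-$n$ estimation (Theorem 3).

Some ingredients are borrowed. Treating the participants visited near time $t$ as a sample from the risk set is the idea of Cao et al. (2015) and Li et al. (2016). Reaching efficiency through a growing, spanning family of moments follows Chamberlain (1987) and Newey (2004). The randomization argument for Theorem 2(b) follows Ritov and Bickel (1990) and Robins and Ritov (1997). The main new step is to find explicit moments that span the orthocomplement of the nuisance tangent space and have negligible bias without smoothness.

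Sections 2 and 3 describe the data and the model. Section 4 constructs the estimator, Section 5 states its properties, and Section 6 concludes. Proofs are in the Appendix.

## 2 Data description

Let $B$ be the vector of all baseline covariates, and let $Z\in\mathbb R^p$ be the subvector entering the main model. The exposure is $X(t)=1\{V\le t\}$, with change time $V\in(0,\infty]$. Let $T$ be the time of a terminal event and $C\in(0,\tau]$ the censoring time. Put
$$\tilde T=\min(T,C),\qquad \delta=1\{T<C\},\qquad U=(B,\tilde T,\delta).$$

The potential visit times form a random set $W\subset(0,\tau)$ with at most $K$ points. We write $dW$ for its counting measure and $\mu$ for its mean measure. Only the visits in $W^o=W\cap(0,\tilde T)$ take place. The data are independent copies of
$$O=\bigl(U,\;W^o,\;\{X(w):w\in W^o\}\bigr).$$

Let $N(t)=\delta1\{\tilde T\le t\}$, $Y(t)=1\{\tilde T>t\}$ and $\zeta=1\{\tilde T=\tau\}$. When $\zeta=1$, all of $W$ is observed. Let $L(t)$ be the last value carried forward, that is, the indicator of a positive answer strictly before $t$. Thus $L(t)=1$ implies $X(t)=1$.

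## 3 The main model

Write $\xi=(B,V,C)$ and $\theta=(\beta,\gamma)$. Given $\xi$, the cumulative hazard of $T$ is
$$\int_0^t r(v)\,d\Lambda(v),\qquad r(t)=\exp\{\beta X(t)+\gamma^TZ\},\tag{1}$$
where $\Lambda$ is continuous and finite on $[0,\tau]$. As in Nevo et al. (2018), $W$ is independent of $(\xi,T)$. The law $H$ of $\xi$ and the law $G$ of $W$ are unrestricted. In particular, the visit times of one participant may be dependent and may have atoms.

Call this model $\mathcal P$. It allows censoring to depend on the unobserved exposure. The submodel $\mathcal P_0$, in which $V$ and $C$ are independent given $B$, is the usual model of conditionally independent censoring.

Define $dM=dN-Yr\,d\Lambda$. For a process $h$, put
$$s_h(t)=E[h(t)Y(t)r(t)],\qquad q=s_L,\qquad y(t)=EY(t).$$

## 4 A calibration-free approach

### 4.1 Matching in time

Split the data into a main sample of size $n$ and a pilot sample of size $\lceil n^{3/4}\rceil$. The total is $n\{1+o(1)\}$, so the split does not affect limiting variances.

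Let $\nu$ be the mean measure of $dN+Y\,dW$, and let $\tilde\nu$ be its pilot estimate. Cut $[0,\tau]$ at the points
$$\inf\{t:\tilde\nu[0,t]\ge jn^{-3/5}\},\qquad j=1,2,\ldots,$$
whenever these exist. The *cells* are the cut points, as singletons, and the intervals that remain. If $w$ and $t$ lie in the same cell $I$, set
$$\Delta_n(w,t)=1/\max\{\tilde\nu(I),n^{-2/3}\}.$$
Otherwise set $\Delta_n(w,t)=0$.

### 4.2 Four families of estimating functions

A *test function* is the indicator of a lower orthant whose corner has coordinates in $\mathbb Q\cup\{\infty\}$. Test functions are countable and span a dense subspace of $L_2$ of any finite measure. A function $f(U,\omega)$ or $f(t,U,\omega)$ of a visit set $\omega$ is always understood to use only $\omega\cap(0,\tilde T)$, coded as an ordered $K$-vector padded with $\tau$. For a function $f(w,t,B)$, put
$$h^f(t)=\int_{(0,t)}f(w,t,B)X(w)Y(w)\,dW(w).$$

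With subscripts $1,2,3$ denoting different participants, define
$$
\begin{aligned}
k^{(1)}_f&=\iint\Delta_n(w,t)Y_2(w)Y_3(t)\{f(t,B_1)L_3(t)r_3(t)-L_1(t)f(w,B_2)r_2(w)\}\,dN_1(t)\,dW_2(w),\\
k^{(2)}_h&=\int L_1L_2(h_1-h_2)Y_2r_2\,dN_1,\\
k^{(3)}_f&=\zeta_2\{f(U_1,W_1)-f(U_1,W_2)\},\\
k^{(4)}_f&=\zeta_2\iint\Delta_n(w,t)X_1(t)Y_1(t)\{f(t,U_1,W_1)-f(t,U_1,W_2)\}\,dW_1(t)\,dW_2(w).
\end{aligned}
$$
Here $f$ ranges over test functions, and $h$ is either some $h^f$ or a component of $LZ$. Each kernel is computable from the data at any $\theta$, since $X$ is needed only at visits or where $L=1$.

The first family compares deaths with visits made at nearly the same time, and uses the participants known to be exposed to eliminate $\Lambda$. The second expresses model (1) among those participants. The last two express the independence of the visits and serve to reduce variance.

Enumerate all the kernels in a fixed order $k_1,k_2,\ldots$. Let $k_1$ be $k^{(1)}_f$ with $f\equiv1$, and let $k_2,\ldots,k_{p+1}$ be the components of $k^{(2)}_{LZ}$. Put $J=p+1+\lceil\log n\rceil$. Let $\Psi(\theta)$ be the average of $(k_1,\ldots,k_J)^T$ over ordered triples of distinct members of the main sample.

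### 4.3 The estimator

Let $\tilde\gamma$ maximize the matched-pair conditional log-likelihood among those known to be exposed,
$$\sum_{i\ne j}\int L_iL_jY_j\log\frac{e^{\gamma^TZ_i}}{e^{\gamma^TZ_i}+e^{\gamma^TZ_j}}\,dN_i.\tag{2}$$
The first coordinate of $\Psi$ has the form $\Psi_1(\theta)=e^\beta\Psi^+(\gamma)-\Psi^-(\gamma)$. Set
$$\tilde\beta=\log\{\Psi^-(\tilde\gamma)/\Psi^+(\tilde\gamma)\},\qquad \tilde\theta=(\tilde\beta,\tilde\gamma).$$

Let $\Psi^{(i)}$ be the average over triples containing participant $i$, and put
$$\hat\phi_i=3\{\Psi^{(i)}(\tilde\theta)-\Psi(\tilde\theta)\},\qquad \hat\Omega=\frac1n\sum_i\hat\phi_i\hat\phi_i^T,\qquad \hat\Omega_+=\hat\Omega+\frac{\mathrm{Id}}{\log n},\qquad \hat D=-\nabla_\theta\Psi(\tilde\theta).$$
The estimator and its sandwich variance estimator are
$$\hat\theta=\tilde\theta+\hat A\Psi(\tilde\theta),\qquad \hat{\mathcal V}=\hat A\hat\Omega\hat A^T,\qquad \hat A=(\hat D^T\hat\Omega_+^{-1}\hat D)^{-1}\hat D^T\hat\Omega_+^{-1}.\tag{3}$$
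Any undefined quantity is given an arbitrary value.

## 5 Asymptotic properties

Fix $P\in\mathcal P$ with parameters $(\theta,\Lambda,H,G)$. We use the following assumptions.

**(A1)** $Z$ is bounded and $P(C=\tau)>0$.

**(A2)** The matrix $\int(q\,s_{LZZ^T}-s_{LZ}s_{LZ}^T)\,d\Lambda$ is positive definite.

**(A3)** The restrictions of $\Lambda$ and $\mu$ to $\{t:q(t)>0,\ s_{1-X}(t)>0\}$ are not mutually singular.

**(A4)** For some $c>0$, almost surely: the support of $V$ given $(B,C)$ contains $[0,\tau]$; $P(V\ge\tau\mid B,C)\ge c$; and $P(w<V\le w'\mid B,C,W)\ge c$ for successive points $w<w'$ of $W$.

Assumption (A2) says that $Z$ varies among those known to be exposed. Assumption (A4) holds, for example, if successive visits have a minimum separation and the conditional hazard of $V$ is bounded away from zero and infinity.

Let $t_0=\inf\operatorname{supp}\mu$. Under (A1) and (A4), $q>0$ on $(t_0,\tau)$ and $s_{1-X}>0$ on $[0,\tau)$. In that case (A3) says only that $\Lambda$ and $\mu$ are not mutually singular. It suffices that both have positive densities on one common interval, however short.

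A *local sequence* is a sequence $P_n\in\mathcal P$ for which $\theta_n\to\theta$ and $d\Lambda_n/d\Lambda$, $dH_n/dH$, $dG_n/dG$ tend uniformly to one. No rate is imposed, and $P_n=P$ is allowed.

**Theorem 1.** *Assume (A1)–(A3). Along every local sequence,*
$$\hat{\mathcal V}^{-1/2}\sqrt n\,(\hat\theta-\theta_n)\xrightarrow{D}N(0,\mathrm{Id}),$$
*and, with probability tending to one, the eigenvalues of $\hat{\mathcal V}$ lie in a fixed compact subset of $(0,\infty)$.*

To define the efficiency bound, consider the paths
$$\theta+\varepsilon u,\qquad e^{\varepsilon b_\Lambda}d\Lambda,\qquad(1+\varepsilon b_H)\,dH,\qquad(1+\varepsilon b_G)\,dG,\tag{4}$$
where $b_\Lambda(t)$, $b_H(\xi)$, $b_G(W)$ are bounded and the last two have mean zero. Their scores are
$$S=u^TS_\theta+E\Bigl[\int b_\Lambda\,dM+b_H+b_G\Bigm|O\Bigr],\qquad S_\theta=E\Bigl[\int(X,Z^T)^T\,dM\Bigm|O\Bigr].$$
The nuisance tangent space $\mathcal T$ is the closure of the scores with $u=0$. Let $\mathcal T^\perp$ be its orthocomplement among the mean-zero, square-integrable functions of $O$. The efficient information $\mathcal I$ is the covariance matrix of the projection $S_{\rm eff}$ of $S_\theta$ on $\mathcal T^\perp$.

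**Theorem 2.** *Assume (A1)–(A4), and suppose that $\beta\neq0$ or $\Lambda\ll\mu$.*

*(a) The matrix $\mathcal I$ is nonsingular. Along every local sequence,*
$$\sqrt n\,(\hat\theta-\theta_n)\xrightarrow{D}N(0,\mathcal I^{-1}),\qquad\hat{\mathcal V}\xrightarrow{P}\mathcal I^{-1}.$$
*Thus $\hat\theta$ is semiparametrically efficient in $\mathcal P$.*

*(b) Suppose also that $P\in\mathcal P_0$ and that the law of $B$ has no atoms. Let $\check\theta$ be any estimator for which $\sqrt n(\check\theta-\theta_n)$ has the same limit law along all local sequences in $\mathcal P_0$. Then that law is the convolution of $N(0,\mathcal I^{-1})$ with a probability distribution.*

**Theorem 3.** *Assume (A1) and (A4), and let $\Lambda$ and $\mu$ be mutually singular. For every estimator $\check\beta$ there are a local sequence and numbers $x_n\to\infty$ such that*
$$\liminf_n P_n\bigl(\sqrt n\,|\check\beta-\beta_n|>x_n\bigr)\ge\tfrac12.$$
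*If $P\in\mathcal P_0$, the sequence can be taken in $\mathcal P_0$.*

Consequently, under (A1), (A2) and (A4), an estimator of $\beta$ that is root-$n$ consistent along all local sequences exists **if and only if** $\Lambda$ and $\mu$ are not mutually singular.

Theorem 3 covers every fixed visit schedule, but it concerns only the rate. To see this, assume (A1), (A2) and (A4), and let $w$ be an atom of $\mu$. Suppose that $\epsilon_n\downarrow0$ and $n\Lambda(w,w+\epsilon_n]\to\infty$. Among the participants seen at $w$ with $X(w)=x$, let $\hat R_x$ be the number of deaths in $(w,w+\epsilon_n]$ divided by $\sum e^{\tilde\gamma^TZ_i}$. Chebyshev's inequality and the right-continuity of $X$ and $Y$ give
$$\hat R_x/\Lambda(w,w+\epsilon_n]\xrightarrow{P}e^{\beta x}.$$
Hence $\log(\hat R_1/\hat R_0)$, a local estimator in the spirit of Cao et al. (2015), is consistent.

## 6 Conclusion

Under (A1)–(A3), the question of Nevo et al. (2018) has a positive answer at the root-$n$ rate, and no calibration model is needed. With (A4), the results also bear on design. Staggering questionnaire times over an interval on which deaths occur permits root-$n$ inference. A fixed schedule does not permit it locally uniformly, unless the change-time distribution is restricted.

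Several limitations remain. Independence of the visits is used throughout. Efficiency is not claimed when (A4) fails, or when $\beta=0$ and $\Lambda\not\ll\mu$, although Theorem 1 still applies under (A1)–(A3). A correctly specified model for $V$ may allow a variance below $\mathcal I^{-1}$. Finally, the tuning sequences were chosen for the proofs, and we have not studied finite-sample performance.

## Appendix

Throughout, (A1) holds. The symbol $\lesssim$ hides constants that depend neither on $n$ nor on the kernel index. We write $\|\cdot\|$ for the $L_2(P)$ norm and $E_n$ for expectation along a given local sequence. The likelihood ratio of $(\xi,\tilde T,\delta,W)$ under $P_n$ relative to $P$ tends uniformly to one.

Let $\mathcal F=\sigma(\xi,\tilde T,\delta)$ and $\pi=E\zeta>0$. Since $y\ge\pi$ on $[0,\tau)$, the densities $\dot\lambda=d\Lambda/d\nu$ and $\dot\mu=d\mu/d\nu$ are bounded. The process $M$ is a martingale given $(\xi,W)$. Hence
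$$E\Bigl[\int h\,dM\int h'\,dM\Bigr]=\int s_{hh'}\,d\Lambda$$
for predictable, square-integrable $h$ and $h'$.

Let $G_t$ be the law of $W$ given a visit at $t$, defined by
$$E\int\psi(t,W)\,dW(t)=\iint\psi(t,\omega)\,G_t(d\omega)\,d\mu(t).$$
For a function $f(t,U,\omega)$, put $\bar f(t,U)=\int f(t,U,\omega)\,G_t(d\omega)$.

### A.1 The cells

With probability tending to one, every interval $I$ satisfies
$$|\tilde\nu(I)-\nu_n(I)|\le n^{-1/30}\max\{\nu_n(I),n^{-2/3}\}.$$
Indeed, consider the $O(n^2)$ intervals whose endpoints, included or not, are $\nu_n$-quantiles at multiples of $1/n$. For each of these, Bernstein's inequality gives half the stated bound with failure probability at most $2\exp(-c'n^{1/60})$, for some $c'>0$. They bracket every interval to within mass $2/n$.

We condition on the pilot sample, so it suffices to treat any deterministic sequence of pilots satisfying this bound. Let $c_I$ be the value of $\Delta_n$ on $I\times I$. For large $n$,
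$$c_I\nu(I)\le2\ \text{ for all cells},\qquad \nu(I)\le2n^{-3/5}\ \text{ for nonsingleton cells}.\tag{5}$$
Moreover, $c_I\nu(I)\to1$ uniformly over the cells with $\nu(I)\ge2n^{-2/3}$. There are $O(n^{3/5})$ cells, so the others have total mass $O(n^{-1/15})$.

The operator $(\Delta_n\psi)(t)=\int\Delta_n(w,t)\psi(w)\,d\nu(w)$ therefore has norm at most 2 on $L_2(\nu)$ and on $L_\infty(\nu)$. It satisfies
$$\Delta_n\psi\to\psi\quad\text{in }L_2(\nu).\tag{6}$$
This holds for $\psi=1_{[0,x]}$ by the preceding facts, and for all $\psi\in L_2(\nu)$ by density.

### A.2 The estimating functions

Define
$$\phi_{jn}(o)=\sum_{i=1}^3\{E_n[k_j(\theta_n)\mid O_i=o]-E_nk_j(\theta_n)\},\qquad D_{jn}=-E_n\nabla_\theta k_j(\theta_n).$$

**Lemma 1.**

*(i) We have $|\phi_{jn}|+|D_{jn}|\lesssim1$. The $L_2(P_n)$ norm of $\Psi_j(\theta_n)-n^{-1}\sum_i\phi_{jn}(O_i)$ is $\lesssim n^{-3/5}$.*

*(ii) For the score $S$ of any path (4), there are $S_n\to S$ uniformly such that*
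$$|E_n[\phi_{jn}S_n]-D_{jn}u|\lesssim n^{-3/10}.$$

*(iii) For fixed $j$, $\phi_{jn}$ converges in $L_2(P)$ to a limit $\phi_j$. For the four families the limits are*
$$
\begin{aligned}
\phi^{(1)}_f&=\int\dot\mu\,y\,(qf-s_fL)\,dM+\int\dot\lambda\,q\,(s_f-yfr)\,Y\,(dW-d\mu),\\
\phi^{(2)}_h&=\int(qh-s_hL)\,dM,\\
\phi^{(3)}_f&=\pi(f-E[f\mid U])-\zeta(E[f\mid W]-Ef),\\
\phi^{(4)}_f&=\pi\int\dot\mu\,(f-\bar f)XY\,dW-\zeta\int\dot\mu(w)\{\Phi(w,W)-\bar\Phi(w)\}\,dW(w),
\end{aligned}
$$
*where $\Phi(t,\omega)=E[X(t)Y(t)f(t,U,\omega)]$ and $\bar\Phi(t)=\int\Phi(t,\omega)\,G_t(d\omega)$.*

*Proof.* (i) Near $\theta$, every kernel and its first two $\theta$-derivatives are bounded by a constant times
$$\Gamma=1+\iint\Delta_n\,(dN_1+Y_1dW_1)(dN_2+Y_2dW_2).$$
By (5), $E_n[\Gamma\mid O_i]\lesssim1$ for each $i$. This gives the first claim. Also $\Gamma\lesssim n^{2/3}$, so $E_n\Gamma^2\lesssim n^{2/3}$. By the decomposition of Hoeffding (1948), the centered U-statistic differs from its linear projection by a term of variance $\lesssim E_n\Gamma^2/n^2\lesssim n^{-4/3}$.

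It remains to bound the means at the true parameter. We suppress the index $n$ on population quantities. For the second family, $h=hL$, so
$$Ek^{(2)}_h=\int(s_hq-qs_h)\,d\Lambda=0.$$
Independence of the visits gives $Ek^{(3)}_f=0$. Using the symmetry of $\Delta_n$ for the fourth family,
$$
\begin{aligned}
Ek^{(1)}_f&=\iint\Delta_n(w,t)\,q(t)\{s_f(t)y(w)-y(t)s_f(w)\}\,d\Lambda(t)\,d\mu(w),\\
Ek^{(4)}_f&=\pi\iint\Delta_n(w,t)\int\{\Phi(w,\omega)-\Phi(t,\omega)\}\,G_w(d\omega)\,d\mu(t)\,d\mu(w).
\end{aligned}
$$

Singleton cells contribute zero to both expressions. In the first, $y$ and $s_f$ have uniformly bounded variation. In the second, write $f=1\{t\le x\}f'(U,\omega)$. For $w,t\in I$ we have $|\Phi(w,\omega)-\Phi(t,\omega)|\le o_I$, where $o_I$ is the expected oscillation of $XY1_{[0,x]}$ on $I$. These oscillations satisfy $\sum_Io_I\le2$. Since $c_I\nu(I)^2\lesssim n^{-3/5}$ on nonsingleton cells,
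$$|Ek_j|\lesssim n^{-3/5}.\tag{7}$$

(ii) Run the path (4) through $P_n$, recentering $b_H$ and $b_G$. Its score $S_n$ tends uniformly to $S$. Let $m(\varepsilon)$ be the mean of $k_j(\theta_n+\varepsilon u)$ along this path, with the cells held fixed.

For small $|\varepsilon|$, the baseline hazard and the visit measure remain bounded by a constant times $\nu$. The proof of (7) therefore gives $|m(\varepsilon)|\lesssim n^{-3/5}$. The likelihood ratio of $(\xi,\tilde T,\delta,W)$ has two bounded derivatives in $\varepsilon$, so $|m''|\lesssim E_n\Gamma\lesssim1$. Taylor's formula at $\varepsilon=n^{-3/10}$ gives $|m'(0)|\lesssim n^{-3/10}$. Finally,
$$m'(0)=E_n[\phi_{jn}S_n]-D_{jn}u.$$

(iii) Since $E[\Gamma\mid O_i]\lesssim1$, replacing $(P_n,\theta_n)$ by $(P,\theta)$ changes $\phi_{jn}$ by $o(1)$ uniformly. Under $P$, the formulas for the second and third families are exact.

By (6), the conditional means of $k^{(1)}_f$ given $O_1$, $O_2$ and $O_3$ converge respectively to
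$$\int\dot\mu y(qf-s_fL)\,dN,\qquad\int\dot\lambda q(s_f-yfr)Y\,dW,\qquad\int\dot\mu s_f(yLr-q)Y\,d\Lambda.$$
Their sum is $\phi^{(1)}_f$, because $\dot\mu\,d\Lambda=\dot\lambda\,d\mu$.

For $k^{(4)}_f$, the conditional means given $O_1$ and $O_2$ are
$$\pi\int_{(0,x]}XY\bigl[f'(U,W)\,\Delta_n\dot\mu-\Delta_n\{\dot\mu\,\overline{f'}(\cdot,U)\}\bigr]\,dW$$
and
$$\zeta\int\bigl[\Delta_n(\dot\mu\bar\Phi)(w)-\Phi(w,W)(\Delta_n\dot\mu)(w)+O(o_{I(w)})\bigr]\,dW(w),$$
where $I(w)$ is the cell containing $w$. We have $\int o_{I(w)}^2\,d\mu(w)\lesssim n^{-3/5}$. The limit now follows from (6), applied for each fixed $U$, the independence of $U$ and $W$, and dominated convergence. ∎

### A.3 Proof of Theorem 1

*Initial estimator.* After normalization, the gradient of (2) at $\gamma_n$ is a U-statistic with a bounded kernel. Replacing $dN_i$ by its compensator makes the integrand antisymmetric in $(i,j)$, so its mean is zero. The expected Hessian is uniformly negative definite by (A2), and the third derivatives are bounded. Concavity gives $\tilde\gamma-\gamma_n=O_p(n^{-1/2})$.

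By (6) and (A3),
$$E_n\Psi^-(\gamma_n)\to d_0=\int q\,y\,s_{1-X}\,\dot\lambda\dot\mu\,d\nu>0.$$
The bounds on $\Gamma$ give $\Psi^-(\tilde\gamma)\to d_0$ in probability. Together with Lemma 1(i), they also give $\Psi_1(\beta_n,\tilde\gamma)=O_p(n^{-1/2})$. Since
$$e^{\beta_n-\tilde\beta}=1+\Psi_1(\beta_n,\tilde\gamma)/\Psi^-(\tilde\gamma),$$
we obtain $\tilde\theta-\theta_n=O_p(n^{-1/2})$.

*Population weights.* Stack the first $J$ of the $\phi_{jn}$ and $D_{jn}$ into $\phi_n$ and $D_n$. Put $\Omega_n=E_n\phi_n\phi_n^T$. Define $A_n$ from $(D_n,\Omega_n)$ as in (3), and let $\chi_n=A_n\phi_n$.

Consider the first $p+1$ rows of $D_n$. Because $\partial_\beta\Psi_1=\Psi_1+\Psi^-$, the $\beta$-entry of the first row tends to $-d_0$. The next $p$ kernels are proportional to $e^\beta$ and have mean zero, so their $\beta$-entries vanish. Their $\gamma$-block tends to the matrix in (A2). This square block of $D_n$ therefore has a bounded inverse.

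For every matrix $A$ with $AD_n=\mathrm{Id}$, the Gauss–Markov inequality gives
$$E_n\chi_n\chi_n^T\le A(\Omega_n+\mathrm{Id}/\log n)A^T.\tag{8}$$
Taking $A$ to be the inverse of the square block, padded with zeros, shows that $\|\chi_n\|\lesssim1$.

*Expansion.* Write $\tilde O$ and $\tilde O_p$ for orders up to powers of $\log n$. Summing over the $J$ coordinates costs only such factors. The bounds on $\Gamma$ give $\hat D-D_n=\tilde O_p(n^{-1/2})$.

Given $O_i$, each coordinate of $\Psi^{(i)}(\theta_n)$ is a U-statistic with expected conditional variance $\lesssim E_n\Gamma^2/n\lesssim n^{-1/3}$. The corresponding average of $\Gamma$ has a bounded second moment, which controls the change from $\theta_n$ to $\tilde\theta$. Hence
$$\frac1n\sum_i|\hat\phi_i-\phi_n(O_i)|^2=\tilde O_p(n^{-1/3}),\qquad\hat\Omega-\Omega_n=\tilde O_p(n^{-1/6}).$$

Both matrices inverted in the definition of $A_n$ have smallest eigenvalue $\gtrsim1/\log n$. Thus $A_n=\tilde O(1)$ and $\hat A-A_n=\tilde O_p(n^{-1/6})$. A Taylor expansion of $\Psi$, the identity $\hat A\hat D=\mathrm{Id}$ and Lemma 1(i) yield
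$$\sqrt n(\hat\theta-\theta_n)=\frac1{\sqrt n}\sum_i\chi_n(O_i)+\tilde O_p(n^{-1/10}),\qquad \hat{\mathcal V}=E_n\chi_n\chi_n^T+o_p(1).\tag{9}$$

By Lemma 1(ii), $A_nD_n=\mathrm{Id}$ and $\|\chi_n\|\lesssim1$,
$$E[\chi_nS]\to u\quad\text{for every path (4)}.\tag{10}$$
In particular $E[\chi_nS_\theta^T]\to\mathrm{Id}$. By Cauchy–Schwarz, the eigenvalues of $E_n\chi_n\chi_n^T$ are bounded away from zero. Since $\sup|\chi_n|=\tilde O(1)$, Lindeberg's theorem applies to (9). ∎

### A.4 The orthocomplement of the nuisance tangent space

Assume (A4) in this subsection. Define an operator $\mathcal S$ and a finite measure $\Pi$ by
$$\mathcal Sa=\int aXY\,dW,\qquad\int a\,d\Pi=E[\mathcal Sa].$$
Then $\|\mathcal Sa\|^2\le K\int a^2\,d\Pi$. For $a=a(t,U,W^o)$, independence of the visits shows that $\bar a$ is the $\Pi$-conditional expectation of $a$ given $(t,U)$.

**Lemma 2.** *Every square-integrable $\psi(O)$ can be written as $a_0(U,W^o)+\mathcal Sa$, with $a_0\in L_2(P)$ and $a(t,U,W^o)\in L_2(\Pi)$. Put $\bar a_0=E[a_0\mid U]$ and $\psi^\circ=\bar a_0+\mathcal S\bar a$. Then*
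$$E[\psi\mid\mathcal F]=E[\psi^\circ\mid\mathcal F]=\bar a_0(U)+\int_{[V,\tilde T)}\bar a(t,U)\,d\mu(t).\tag{11}$$
*If this conditional expectation vanishes, then $\psi^\circ=0$.*

*Proof.* Given $\xi$, the likelihood of $(\tilde T,\delta)$ is $r(\tilde T)^\delta\exp(-\int Yr\,d\Lambda)$, which is bounded away from zero and infinity. Hence (A4) remains true, with a smaller constant, when we condition on $(U,W^o)$.

Fix $(U,W^o)$, with visits $w_1<\dots<w_l$. If $l=0$, take $a_0=\psi$. Otherwise let $\psi_1,\ldots,\psi_{l+1}$ be the values of $\psi$ on the successive intervals that may contain $V$, and let $p_1,\ldots,p_{l+1}$ be their conditional probabilities. Set $a_0=\psi_{l+1}$ and $a(w_i)=\psi_i-\psi_{i+1}$. This gives the representation.

The probabilities $p_2,\ldots,p_{l+1}$ are bounded below. Therefore
$$a_0^2+\sum_{i\le l}(p_1+\dots+p_i)\,a(w_i)^2\lesssim\sum_ip_i\psi_i^2,$$
which proves square-integrability. Independence of $W$ gives (11).

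Suppose that (11) vanishes. The event $V\ge\tau$ shows that $\bar a_0=0$. Then, for almost every $U$, the integral of $\bar a\,d\mu$ over $[v,\tilde T)$ vanishes for a dense set of $v$. Thus $\bar a=0$. ∎

For $x=0,1$, write $d\Lambda_x=e^{\beta x+\gamma^TZ}d\Lambda$ and $dM_x=dN-Y\,d\Lambda_x$.

**Lemma 3.** *Let $g\in\mathcal T^\perp$. There are functions $h_0(t,B)$, $\alpha(t,B)$ and $\kappa(w,t,B)$ with*
$$E\int h_0^2Y\,d\Lambda+\int\alpha^2\,d\Pi+E\iint_{w<t}\kappa^2X(w)Y(t)\,d\Lambda(t)\,d\mu(w)<\infty\tag{12}$$
*such that*
$$g^\circ=\int h_0\,dM_0+\mathcal S\alpha+\int h^\kappa\,dM,\tag{13}$$
$$(e^\beta-1)e^{\gamma^TZ}h_0\dot\lambda+\alpha\dot\mu=0\qquad\nu\otimes P\text{-a.e. on }\{t<C\}.\tag{14}$$
*Moreover, $s_{h_0}+s_{h^\kappa}=0$ holds $\Lambda$-a.e.*

*Proof.* Let $\bar a_0$ and $\bar a$ be the components of $g^\circ$ from Lemma 2. The equation $h(t)-\int_w^th\,d\Lambda_x=f(t)$ has the solution
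$$h(t)=f(t)+\int_w^te^{\Lambda_x(t)-\Lambda_x(v)}f(v)\,d\Lambda_x(v).$$
On $\{\tilde T>w\}$, this solution satisfies
$$\int_w^{\tilde T}h^2\,d\Lambda\lesssim\int_w^{\tilde T}f^2\,d\Lambda,\qquad\text{and}\qquad\int_{(w,\tau]}h\,dM_x=f(\tilde T)\ \text{ when }\delta=1.$$

Let $h_0$ be the solution for $x=0$, $w=0$ and $f(t)=\bar a_0(B,t,1)$. Let $\alpha$ be the $\Pi$-conditional expectation of $\bar a(w,U)$ given $(w,B)$. Let $\kappa(w,\cdot,B)$ be the solution for $x=1$ and $f(t)=\bar a(w,B,t,1)-\alpha(w,B)$. The displayed bound, together with the fact that $N$ has compensator $\int Yr\,d\Lambda$, gives (12).

By construction, there are remainders $e_0$ and $e$ such that
$$
\begin{aligned}
\bar a_0(U)&=\int h_0\,dM_0+(1-\delta)e_0(B,C),\\
\bar a(w,U)&=\alpha(w,B)+\int_{(w,\tau]}\kappa(w,t,B)\,dM_1(t)+(1-\delta)e(w,B,C),\qquad w<\tilde T.
\end{aligned}
$$
On $\{V\le w\}$ we have $dM_1=dM$ after $w$. The definition of $\alpha$ therefore implies
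$$E[X(w)Y(w)(1-\delta)e(w,B,C)\mid B]=0\quad\text{for }\mu\text{-a.e. }w.\tag{15}$$

Orthogonality to the scores for $H$ gives $E[g^\circ\mid\xi]=E[g\mid\xi]=0$. Let $\sigma(t,B)$ be the left side of (14). Insert the two decompositions into (11), and use
$$dM_0=dM+(e^\beta-1)e^{\gamma^TZ}XY\,d\Lambda.\tag{16}$$
Taking expectations given $\xi$ and dividing by $P(\delta=0\mid\xi)>0$, we obtain
$$e_0(B,C)+\int_{[V,C)}\bigl\{e^{\Lambda_1(C)-\Lambda_1(t)}\sigma(t,B)+e(t,B,C)\dot\mu(t)\bigr\}\,d\nu(t)=0.$$

The event $V\ge\tau$ gives $e_0=0$. The expression in braces does not involve $V$, and $V$ has full support given $(B,C)$. Hence that expression vanishes almost everywhere on $\{t<C\}$.

Multiply it by $X(t)Y(t)(1-\delta)$ and condition on $B$. The second term disappears by (15). What remains is $\sigma(t,B)$ times a factor that is positive whenever $t>0$ and $P(C>t\mid B)>0$. Thus $\sigma=0$, and then $e\dot\mu=0$. This proves (13) and (14).

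For a Borel set $R\subset[0,\tau]$, put
$$g_R=\int_Rh_0\,dM_0+\mathcal S(1_R\alpha)+\int_Rh^\kappa\,dM.$$
By (14) and (16),
$$E[g_R\mid\mathcal F]=E\Bigl[\int_R(h_0+h^\kappa)\,dM\Bigm|\mathcal F\Bigr].\tag{17}$$
Take $R=[0,\tau]$. Since $\int b_\Lambda\,dM$ is $\mathcal F$-measurable, orthogonality to the scores for $\Lambda$ gives
$$0=E\Bigl[g\int b_\Lambda\,dM\Bigr]=\int b_\Lambda\,(s_{h_0}+s_{h^\kappa})\,d\Lambda$$
for every bounded $b_\Lambda$. ∎

**Lemma 4.** *If $\beta\ne0$ or $\Lambda\ll\mu$, the closed linear span of $\phi_1,\phi_2,\ldots$ equals $\mathcal T^\perp$.*

*Proof.* Lemma 1(ii) with $u=0$ shows that each $\phi_j$ lies in $\mathcal T^\perp$. Let $g\in\mathcal T^\perp$ be orthogonal to every $\phi_j$. We show that $g=0$.

*Step 1: the third family.* By density, $g\perp\phi^{(3)}_f$ for every square-integrable $f(U,W^o)$. With $\rho=(E[g\zeta\mid W]-E[g\zeta])/\pi$, this says that
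$$E[g\mid U,W^o]-E[g\mid U]=E[\rho\mid U,W^o].$$
The right side equals $E[\rho\mid O]$, because $W$ is independent of $\mathcal F$ given $(\tilde T,W^o)$. It therefore lies in $\mathcal T$ and is orthogonal to $g$. The left side is an orthogonal projection of $g$, so it must vanish. Thus $g$ is orthogonal to every function of $(U,W^o)$ that has mean zero given $U$.

*Step 2: the fourth family.* The second term of $\phi^{(4)}_f$ is a function of the kind just described. Hence $g\perp\mathcal S(a-\bar a)$ for $a=\dot\mu f$ and every test function $f$. Since $\dot\mu>0$ holds $\mu$-a.e., these $a$ span a dense subspace of the functions of $(t,U,W^o)$ in $L_2(\Pi)$.

Together with Step 1, this gives $g\perp\psi-\psi^\circ$ for every square-integrable $\psi(O)$. By Lemma 2,
$$E[\psi\mid\mathcal F]=0\quad\text{implies}\quad g\perp\psi.\tag{18}$$

*Step 3: the first two families.* The maps $f\mapsto\phi^{(1)}_f$ and $f\mapsto\phi^{(2)}_{h^f}$ are continuous for the first and third norms in (12), respectively. This follows from the martingale isometry, Cauchy–Schwarz, $|W|\le K$ and $\dot\lambda^2d\mu\lesssim d\Lambda$. So $g$ is orthogonal to their values at all $f$ of finite norm.

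Take $h_0,\alpha,\kappa$ from Lemma 3. On $\{\dot\mu=0\}$ we have $Yh_0=0$ for $\Lambda$-almost every $t$. This follows from (14) if $\beta\ne0$. If $\Lambda\ll\mu$, the set is $\Lambda$-null. Put
$$R_m=\{q>1/m\}\cap\{\dot\mu>1/m\text{ or }\dot\mu=0\},\qquad f=\frac{1_{R_m}h_0}{\dot\mu\,y\,q},\qquad\kappa_m=\frac{1_{R_m}(t)\,\kappa}{q(t)},$$
setting each ratio to zero where its denominator vanishes. Both $f$ and $\kappa_m$ have finite norm.

The second term of $\phi^{(1)}_f$ has mean zero given $\mathcal F$. Since $s_{h_0}+s_{h^\kappa}=0$,
$$E\bigl[\phi^{(1)}_f+\phi^{(2)}_{h^{\kappa_m}}\bigm|\mathcal F\bigr]=E\Bigl[\int_{R_m}(h_0+h^\kappa)\,dM\Bigm|\mathcal F\Bigr].$$
By (17) and (18), $g\perp g_{R_m}$.

The sets $R_m$ increase to $\{q>0\}$. We check that $\{q=0\}$ contributes nothing to (13). There $LY=0$ almost surely, so $h^\kappa Y=0$. Also $\{q=0\}\subset[0,t_0]\cup\{\tau\}$, $\mu[0,t_0)=0$, and $\Lambda$ has no atoms. Hence $\dot\lambda\dot\mu=0$ almost everywhere on this set. It follows that $Yh_0\dot\lambda=0$ there, and then $Y\alpha\dot\mu=0$ by (14).

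By (12), $g_{R_m}\to g^\circ$ in $L_2(P)$. Thus $g\perp g^\circ$. Step 2 gave $g\perp g-g^\circ$, so $g=0$. ∎

### A.5 Proof of Theorem 2

(a) By Lemma 1, $D_{jn}\to E[\phi_jS_\theta^T]=E[\phi_jS_{\rm eff}^T]$. The first $p+1$ of these rows form a nonsingular matrix, as shown in A.3. Hence $\mathcal I$ is nonsingular. Let $\chi=\mathcal I^{-1}S_{\rm eff}$ be the efficient influence function.

Fix a small $\eta>0$. By Lemma 4, there is a matrix $A_0$ with finitely many nonzero columns such that
$$\|A_0(\phi_1,\phi_2,\ldots)^T-\chi\|<\eta.$$
Then $A_0D_n\to\mathrm{Id}+O(\eta)$. Apply (8) with $A=(A_0D_n)^{-1}A_0$, let $n\to\infty$, and then let $\eta\to0$. This gives $\limsup\|\chi_n\|\le\|\chi\|$.

By (10), $E[(\chi_n-\chi)S]\to0$ for every score $S$. The components of $\chi$ lie in the closure of the scores, so $E[\chi_n^T\chi]\to\|\chi\|^2$. Hence $\|\chi_n-\chi\|\to0$, and (9) gives the result.

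(b) We use the convolution theorem (van der Vaart, 1998, Theorem 25.20). It applies when the scores of a family of paths form a linear space, relative to which $\chi$ is the efficient influence function. If a centered, $\sqrt n$-scaled estimator has one limit law along all those paths at $\varepsilon=n^{-1/2}$, then that law is $N(0,E\chi\chi^T)$ convolved with a probability distribution.

Consider finite sums
$$b_H=b_0(B,V)+b_0'(B,C)+\sum_{l\ge1}b_l(B,V)\,b_l'(B,C).$$
Here all the functions are bounded, $Eb_0=0$, and every other $b_l$ or $b_l'$ has mean zero given $B$. Since $V$ and $C$ are independent given $B$, these sums form a dense linear subspace of the mean-zero functions in $L_2(H)$.

Partition the range of $B$ into $n^3$ sets of equal probability. Let $\sigma_l(B)\in\{-1,1\}$ be constant on each set. Define $H_{n,\sigma}$ by
$$\frac{dH_{n,\sigma}}{dH}=\Bigl(1+n^{-1/2}b_0+n^{-1/4}\sum_{l\ge1}\sigma_lb_l\Bigr)\Bigl(1+n^{-1/2}b_0'+n^{-1/4}\sum_{l\ge1}\sigma_lb_l'\Bigr).$$
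Move $\theta$, $\Lambda$ and $G$ as in (4), with $\varepsilon=n^{-1/2}$. Every sequence of sign choices gives a local sequence in $\mathcal P_0$. The assumed convergence of $\check\theta$ is therefore uniform in the signs. It persists when the signs are drawn independently and uniformly.

With probability $1-O(1/n)$, all the $B_i$ lie in different sets. On that event, the sign-average of the product density equals the product of the averaged densities. The averaged density of $\xi$ relative to $H$ is
$$1+n^{-1/2}b_H+n^{-1}b_0b_0'.$$
So $\check\theta$ has the same limit law along the path with $dH_\varepsilon=(1+\varepsilon b_H+\varepsilon^2b_0b_0')\,dH$. The scores of these paths form a dense linear subspace of the tangent space of $\mathcal P$. Their efficient influence function is thus $\chi$, and the convolution theorem applies. ∎

### A.6 Proof of Theorem 3

First let $\beta\ne0$, and take any $g\in\mathcal T^\perp$. Singularity means that $\dot\lambda\dot\mu=0$ almost everywhere. Multiplying (14) by $\dot\lambda$ gives $Yh_0=0$ for $\Lambda$-almost every $t$. Now use $E[g\int dM]=0$, equation (17) and the identity $h^\kappa(1-X)=0$:
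$$E\Bigl[g\int X\,dM\Bigr]=-E\Bigl[g\int(1-X)\,dM\Bigr]=-E\int h^\kappa(1-X)Yr\,d\Lambda=0.$$
The score for $\beta$ therefore belongs to $\mathcal T$. Hence there are paths (4) with $u=(1,0,\ldots,0)^T$ and with $\|S\|$ arbitrarily small.

Fix an integer $i\ge1$. Choose such a path with $\|S\|\le i^{-2}$, and set $\varepsilon=3i/\sqrt n$. The paths are differentiable in quadratic mean, so
$$\int\bigl(\sqrt{dP_\varepsilon}-\sqrt{dP}\bigr)^2=\varepsilon^2\|S\|^2/4+o(\varepsilon^2).$$
The total variation distance between the two sample laws is thus at most $3/(2i)+o(1)$. Their values of $\beta$ differ by $3i/\sqrt n$. For large $n$, under at least one of the two laws, the error of $\check\beta$ exceeds $i/\sqrt n$ with probability at least $1/2-1/i$.

Letting $i=i(n)\to\infty$ slowly enough produces the required local sequence, with $x_n=i(n)$. If $\beta=0$, first replace $\beta$ by $1/i$ at stage $i$. This preserves (A1), (A4) and singularity, and the same argument applies.

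Finally, let $P\in\mathcal P_0$. Apply the construction to the law with $C\equiv\tau$, which also satisfies (A1) and (A4). Then censor each observation with an independent draw from the original law of $C$ given $B$. This operation does not increase total variation distance, and the resulting laws form a local sequence in $\mathcal P_0$. ∎
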